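# SECOND ORDER MINIMAX ROBUST ESTIMATES IN PARAMETRIC MODELS

Claude

*Autonomous unpublished manuscript*

We estimate a vector parameter of a smooth parametric model, under a smooth strictly convex loss, from $n$ observations whose distribution lies in a contamination neighborhood of fixed and known size. We show that the minimax risk among all estimates is $r^*+V/n+o(1/n)$, and we determine $V$. Nuisance parameters are allowed. We assume that distinct densities of the model have no ties and that the asymptotic bias problem has regular solutions. The risk is maximized over a compact parameter set whose interior contains a hardest one of these solutions. For multivariate normal location, and for regression with normal carriers and errors, the constants under quadratic loss are explicit and are the same whether or not the scale is known.

*AMS subject classifications.* Primary 62F35; secondary 62C20.

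*Key words and phrases.* Gross errors, minimax risk, maximum bias, nuisance parameters, robust regression.

## 1. Introduction

Huber (1964) proved that no translation equivariant estimate of a normal mean has a smaller maximum asymptotic bias than the median. When the fraction $\varepsilon$ of contamination is fixed, bias eventually dominates sampling error, and much of the later theory treats bias alone. Donoho and Liu (1988) and He and Simpson (1993) obtained lower bounds from pairs of overlapping neighborhoods. Martin, Yohai and Zamar (1989) and Adrover and Yohai (2002) found estimates with small maximum bias for regression and multivariate location.

Sampling error has been brought in along three lines. Huber (1968) minimized, for every $n$, the larger of the two one-sided error probabilities in a univariate location model with known scale. The infinitesimal theory takes $\varepsilon$ of order $n^{-1/2}$; see Rieder (1994) and, for higher order terms, Ruckdeschel (2010a). Chen, Gao and Ren (2016) allow general models and all estimates, but determine the risk only up to a constant factor, as does recent work such as Peng and Neykov (2026).

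The work closest to ours is that of Fraiman, Yohai and Zamar (2001). They kept $\varepsilon$ fixed and minimized the maximum, over the full neighborhood, of criteria such as

$$(\text{asymptotic bias})^2+(\text{asymptotic variance})/n. \tag{1.1}$$

Their theorem concerns $M$-estimates of a univariate normal mean with known scale. For unknown scale they gave numerical evidence, under a quantile criterion, that little is lost. As Ruckdeschel (2010b) remarks, (1.1) is not the mean squared error. The expectation of an estimate usually differs from its limit by a term of order $1/n$. When the limit is biased, this term enters the risk at the same order as the variance.

Our aim is to solve the problem behind (1.1) with the actual risk, for all estimates, in models with several parameters. Under assumptions A1–A4 below we find the minimax risk up to $o(1/n)$. The coefficient of $1/n$ plays the role that the inverse Fisher information has at $\varepsilon=0$, and it has two parts. In the directions of the least favorable bias, an optimal estimate has to behave like a median. In the other directions it behaves like a maximum likelihood estimate, possibly shrunk, in an auxiliary model pieced together from several central densities. Two densities do not always suffice, so the answer is not in general a two-point bound. We know of no earlier result of this precision for vector parameters or in the presence of nuisance parameters.

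Section 2 describes the least favorable distributions. Section 3 states the main theorem. Section 4 applies it to multivariate location and regression with unknown scale. The proofs are in the Appendix.

## 2. Definitions and least favorable sets

Let $\{P_\theta:\theta\in\Theta\}$, with $\Theta\subset\mathbb R^d$ open, have densities $p_\theta$ with respect to a $\sigma$-finite measure $dx$. Fix $0<\varepsilon<1/2$. The observations $X_1,\dots,X_n$ are independent, with a common distribution in

$$\mathscr V(\theta)=\{(1-\varepsilon)P_\theta+\varepsilon H:\ H\text{ any distribution}\}.$$

For a loss $L(\theta,a)$, $a\in\mathbb R^k$, and a compact set $K\subset\Theta$, put

$$R_n(K)=\inf_{T_n}\ \sup_{\theta\in K}\ \sup_{F\in\mathscr V(\theta)}\mathrm E_FL(\theta,T_n),$$

where the infimum is over all estimates, randomized or not. Some restriction to $K$ is needed for unbounded losses, since the whole sample comes from $H$ with probability $\varepsilon^n$. We write $Fh=\int h\,dF$, and "smooth" means infinitely differentiable.

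**A1.** The density $p_\theta(x)$ is positive and continuous in $\theta$, and $\theta\mapsto p_\theta$ is smooth as a map into $L^1$. At each $\theta_0$ there is a score $S_{\theta_0}\in L^2(P_{\theta_0})$ such that, as $\theta,\tilde\theta\to\theta_0$,

$$\int\Big[\frac{p_{\tilde\theta}-p_\theta}{\sqrt{p_\theta}}-(\tilde\theta-\theta)'S_{\theta_0}\sqrt{p_{\theta_0}}\Big]^2dx=o(|\tilde\theta-\theta|^2).$$

Moreover, $p_\theta\ne p_{\tilde\theta}$ a.e. if $\theta\neq\tilde\theta$, and $c'S_\theta\ne0$ a.e. if $c\ne0$.

**A2.** The loss $L$ is smooth, its Hessian in $a$ is positive definite, and $\min_aL(\theta,a)=0$.

For $\xi=(\theta_1,\dots,\theta_m)$ define

$$\Delta(\xi)=(1-\varepsilon)\int\max_jp_{\theta_j}\,dx-1,\qquad r(\xi)=\min_a\max_jL(\theta_j,a),$$

and let $a(\xi)$ be the minimizing action. The neighborhoods $\mathscr V(\theta_j)$ have a common element exactly when $\Delta(\xi)\le0$. We then call $\xi$ *compatible*: its points lie in one identification region in the sense of Horowitz and Manski (1995). Let $r^*$ be the supremum of $r(\xi)$ over all compatible finite sets. For quadratic loss, $r^*$ is a squared bias.

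**A3.** The supremum $r^*$ is positive, finite and attained.

A compatible set $\xi^*=(\theta_1^*,\dots,\theta_m^*)$ is *least favorable* if $r(\xi^*)=r^*$ and no proper subset has this property. Let $A_j(\xi)$ be the set of $x$ for which $j$ is the first index maximizing $p_{\theta_j}(x)$, and put

$$\pi_j(\theta,\xi)=(1-\varepsilon)P_\theta(A_j(\xi)).$$

We abbreviate $A_j=A_j(\xi^*)$, $a^*=a(\xi^*)$ and

$$\gamma_j=\nabla_aL(\theta_j^*,a^*),\qquad \dot L_j=\nabla_\theta L(\theta_j^*,a^*),\qquad\dot\pi_j=\nabla_\theta\pi_j(\theta_j^*,\xi^*).$$

**A4.** Every least favorable set is regular in the following sense:

(a) $\pi_j$ is smooth near $(\theta_j^*,\xi^*)$ for each $j$;

(b) $\dot L_j\ne0$ and $\dot\pi_j\ne0$ for each $j$;

(c) $L(\theta,a^*)<r^*$ for every $\theta\notin\xi^*$ such that $p_\theta\le\max_jp_{\theta_j^*}$ a.e.

**LEMMA 1.** *Assume* A1–A4 *and let $\xi^*$ be least favorable.*

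(a) *We have $2\le m\le k+1$ and $L(\theta_j^*,a^*)=r^*$ for all $j$. The $\gamma_j$ are affinely independent, and $\sum w_j\gamma_j=0$ for unique weights $w_j>0$ with sum one.*

(b) *Near $\xi^*$, the functions $r(\xi)$ and $a(\xi)$ are smooth and $L(\theta_j,a(\xi))=r(\xi)$ for all $j$. The action $a(\xi)$ minimizes $\sum w_j(\xi)L(\theta_j,\cdot)$ for smooth weights with $w_j(\xi^*)=w_j$.*

(c) *The function $\Delta$ is smooth near $\xi^*$, with $\Delta(\xi^*)=0$ and $\nabla\Delta(\xi^*)=(\dot\pi_1,\dots,\dot\pi_m)$. There is $\lambda>0$ such that*

$$w_j\dot L_j=\lambda\dot\pi_j,\qquad j=1,\dots,m. \tag{2.1}$$

(d) *Let $\xi(u)$, $u\in\mathbb R^q$, $q=md-1$, be a local chart of $\{\Delta=0\}$ with $\xi(0)=\xi^*$ and derivative $\Xi$ at $0$. The distributions $F_u$ with densities $(1-\varepsilon)\max_jp_{\theta_j(u)}$ are differentiable in quadratic mean at $F^*=F_0$. Their information matrix is the nonsingular matrix*

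$$I=\Xi'\mathscr I\,\Xi,\qquad\text{where }\ \mathscr I=F^*(\mathscr S\mathscr S'),\quad \mathscr S=(S_{\theta_j^*}1_{A_j})_{j\le m}.$$

For $m=2$, $F^*$ is the distribution at which the two members of Huber's (1965) least favorable pair coincide.

## 3. Minimaxity among all estimates

Fix a least favorable set. Give $\mathbb R^k$ the norm

$$\|t\|^2=t'Mt,\qquad M=\tfrac12\sum_jw_j\nabla_a^2L(\theta_j^*,a^*).$$

Let $N=\{t:\gamma_j't=0\text{ for all }j\}$. Let $N^\perp$ be its orthogonal complement and $\Pi$ the orthogonal projection on $N$, both for this norm. By Lemma 1(a), $t\mapsto(\gamma_j't)_j$ maps $N^\perp$ bijectively onto $\{l\in\mathbb R^m:\sum w_jl_j=0\}$. Hence there is a unique function $\psi^*$ with values in $N^\perp$ such that

$$\gamma_j'\psi^*(x)=\frac{\lambda}{w_j}\,[F^*(A_j)-1_{A_j}(x)],\qquad j=1,\dots,m. \tag{3.1}$$

It is constant on each cell $A_j$ and generalizes the influence function of the median.

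Define a matrix $J$ and a nonnegative definite matrix $Q$ by

$$\Pi[a(\xi(u))-a^*]=Ju+o(|u|),\qquad r(\xi(u))=r^*-u'Qu+o(|u|^2).$$

Finally, set

$$V(\xi^*)=F^*\|\psi^*\|^2+\min_B\operatorname{tr}(MBI^{-1}B'), \tag{3.2}$$

where $B$ ranges over the linear maps from $\mathbb R^q$ to $N$ that satisfy

$$\|(B-J)u\|^2\le u'Qu\quad\text{for all }u. \tag{3.3}$$

The value (3.2) does not depend on the chart. The choice $B=J$ is always allowed and gives the Cramér–Rao bound for $Ju$ in the model $\{F_u\}$. Condition (3.3) permits extra bias, in exchange for variance, in those directions in which the problem becomes easier.

**THEOREM 1.** *Assume* A1–A4 *and let $K\subset\Theta$ be compact.*

(a) *For every least favorable set $\xi^*$ in the interior of $K$,*

$$\liminf_{n\to\infty}\,n[R_n(K)-r^*]\ge V(\xi^*).$$

(b) *If $V$ is the supremum of $V(\xi^*)$ over all least favorable sets, then*

$$\limsup_{n\to\infty}\,n[R_n(K)-r^*]\le V.$$

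*In particular, if the interior of $K$ contains a least favorable set at which $V$ is attained, then*

$$R_n(K)=r^*+\frac Vn+o\Big(\frac1n\Big).$$

**REMARK 1.** Let $k=1$ and $L=(a-\tau(\theta))^2$, with any number of nuisance parameters. Then $m=2$ and $N=\{0\}$. Let $\Omega(t)$ be the supremum of $|\tau(\theta_1)-\tau(\theta_2)|$ over pairs at total variation distance at most $t$. If A1–A4 hold and $\Omega$ is differentiable at $t_0=\varepsilon/(1-\varepsilon)$, then

$$r^*=\frac{\Omega(t_0)^2}4,\qquad V(\xi^*)=\frac{\Omega'(t_0)^2}{(1-\varepsilon)^2}\,F^*(A_1)F^*(A_2).$$

Indeed, $4r(\xi)\le\Omega(t_0+\Delta(\xi)/(1-\varepsilon))^2$ with equality at $\xi^*$. This gives $\lambda=\Omega(t_0)\Omega'(t_0)/[2(1-\varepsilon)]$, while $|w_j\gamma_j|=\Omega(t_0)/2$.

The estimate that proves (b) fits a separate parameter value inside each cell. It compares the observed frequency of each cell with the smallest frequency that this value permits, and moves the action accordingly. The difficulty is that the cells must be estimated too. Misplacing their boundaries by $n^{-1/2}$ adds a term of order $1/n$ to the maximum risk. We remove this term by averaging the estimated cells against a signed kernel, whose convolution with the estimation error is positive and highly concentrated. The construction shows attainability and is not meant as a recipe for small samples.

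**REMARK 2.** The proof of (b) uses only the following properties of the cells $A_j(\xi)$ near $\xi^*$.

**P1.** They form a partition, jointly measurable in $(x,\xi)$, which agrees a.e. with $(A_j)$ at $\xi^*$. There are sets $E$ with $F^*(E)$ arbitrarily small, outside which the partition does not depend on $\xi$ for $\xi$ close enough to $\xi^*$.

**P2.** The $\pi_j$ are smooth, and $\tilde\xi\mapsto\sum_j\pi_j(\theta_j,\tilde\xi)$ is stationary at $\tilde\xi=\xi$.

**P3.** With $\Delta(\xi)=\sum_j\pi_j(\theta_j,\xi)-1$, we have $r(\xi)\le r^*$ whenever $\Delta(\xi)\le0$.

For the cells of Section 2, P1 follows from continuity and the absence of ties, and P2 holds because the sum is maximal at $\tilde\xi=\xi$. Part (b) remains valid if A4(a) is replaced by the existence of any partitions satisfying P1–P3, with (3.2) computed from the corresponding $\Delta$.

## 4. Location and regression with unknown scale

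Let $\theta=(\mu,\sigma)\in\mathbb R^k\times(0,\infty)$ and $L(\theta,a)=|a-\mu|^2/\sigma^2$. We consider two models.

1. *Location.* The observation is $\mu+\sigma Z$, with $Z$ standard normal in $\mathbb R^k$. Put $G=\Phi$, the standard normal distribution function.
2. *Regression.* The observation is $(x,y)$ with $y=x'\mu+\sigma Z$, where $(x,Z)$ is standard normal in $\mathbb R^{k+1}$. Both $x$ and $y$ may be contaminated. Put $G(t)=\frac12+\pi^{-1}\arctan t$.

Define

$$b=G^{-1}\Big(\frac1{2(1-\varepsilon)}\Big),\qquad v_1=\frac1{[2(1-\varepsilon)G'(b)]^2},$$

and let $v_2=1$ for location and $v_2=[1-2(1-\varepsilon)bG'(b)]^{-1}$ for regression.

**THEOREM 2.** *In either model, fix $k\ge1$ and $0<\varepsilon<1/2$. Let the interior of the compact set $K$ contain two points $(\mu_1,\sigma)$ and $(\mu_2,\sigma)$ with $|\mu_1-\mu_2|=2b\sigma$. Then*

$$R_n(K)=b^2+\frac{v_1+(k-1)v_2}{n}+o\Big(\frac1n\Big).$$

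*The same expansion holds when the scale is known to equal $\sigma$.*

Thus ignorance of the scale costs nothing in mean squared error up to $o(1/n)$. This parallels the numerical finding of Fraiman, Yohai and Zamar (2001) for univariate quantiles. In the location model, each coordinate after the first adds $1/n$ to the risk, exactly as it would without contamination.

TABLE 1. *The constants of Theorem 2*

| $\varepsilon$ | Location: $b$ | $v_1$ | $v_2$ | Regression: $b$ | $v_1$ | $v_2$ |
|---|---|---|---|---|---|---|
| 0.05 | 0.066 | 1.75 | 1 | 0.083 | 2.77 | 1.05 |
| 0.10 | 0.140 | 1.98 | 1 | 0.176 | 3.24 | 1.11 |
| 0.20 | 0.319 | 2.72 | 1 | 0.414 | 5.29 | 1.22 |

The least favorable sets in Theorem 2 are pairs. The next example shows that larger sets occur.

**EXAMPLE 1.** Take the bivariate normal location model with $\sigma=1$ known. Let $e_1,e_2,e_3$ be unit vectors with sum zero, and let

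$$L(\theta,a)=\sum_j\exp\{c\,e_j'(a-\theta)\}-3,\qquad c>0.$$

Assumptions A1 and A2 are clear. Assumption A3 follows from translation invariance, because it suffices to consider sets of at most three points, of diameter at most $2b$.

The points of a least favorable set lie on a strictly convex curve, so they are affinely independent. The cells are therefore half-planes or wedges, which gives A4(a). Each cell is mapped into its own interior by some translation, so $\dot\pi_j\ne0$; also $\dot L_j=-\gamma_j\neq0$. Evaluating $p_\theta\le\max_jp_{\theta_j^*}$ at $x=\theta$ gives $\theta\in\xi^*$, so A4(c) holds. Hence Theorem 1 applies.

For a compatible pair $\pm v$ we have $|v|\le b$. Choosing $a$ to equalize the numbers $e_j'a+|e_j'v|$ gives $r+3\le3e^{2cb/3}$. For the triple $\theta_j=-te_j$ we have $r+3\ge e^{ct}$ and

$$\int\max_jp_{\theta_j}=1+\frac{3\sqrt3}{2\sqrt{2\pi}}\,t+O(t^2),\qquad\text{whereas}\qquad\frac1{1-\varepsilon}=1+\frac{2b}{\sqrt{2\pi}}+O(b^3).$$

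For small $\varepsilon$ the triple with $t=3b/4$ is thus compatible. If $c$ is then large, every least favorable set has three points.

## APPENDIX

**PROOF OF LEMMA 1.** (a) At $a^*$, zero lies in the convex hull of the gradients of those losses that equal $r^*$. By Carathéodory's theorem it is a positive combination of affinely independent ones. The corresponding subset is compatible and has the same value of $r$, so it is all of $\xi^*$. Since $r^*>0$, we have $m\geq2$.

(b) Apply the implicit function theorem to

$$\sum w_j\nabla_aL(\theta_j,a)=0,\qquad L(\theta_j,a)=r,\qquad\sum w_j=1.$$

A null vector of the Jacobian in $(a,w,r)$ satisfies $2M\,da+\sum\gamma_j\,dw_j=0$, $\gamma_j'da=dr$ and $\sum dw_j=0$. These equations give in turn $dr=0$, $da=0$ and $dw=0$. By convexity, the solution is the minimax action.

(c) We have $\Delta(\xi)=\sum\pi_j(\theta_j,\xi)-1$, so the gradient of $\Delta$ follows from P2. By (b), $\nabla r(\xi^*)=(w_j\dot L_j)_j\ne0$. Since $\xi^*$ maximizes $r$ subject to $\Delta\le0$, the constraint is active and (2.1) is Lagrange's condition.

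(d) By A1, $\sqrt{p_\theta}$ is differentiable in $L^2$. The maximum of $m$ numbers is a Lipschitz function, differentiable where there are no ties. Dominated convergence then gives differentiability in quadratic mean, with score $\Xi'\mathscr S$. The cells have positive measure because $\dot\pi_j\ne0$, so $\mathscr I$ is nonsingular by A1. $\square$

The next proof uses an information inequality to bound a minimax risk, in the spirit of Hodges and Lehmann (1951). It ends with the Gaussian prior argument familiar from Pinsker (1980).

**PROOF OF THEOREM 1(a).** Clearly $R_n(K)\ge r^*$. Let $c$ be the lower limit, which we may suppose finite. Along a subsequence, choose estimates $T_n$ with maximum risk $r^*+(c+o(1))/n$.

*Step 1: a limit experiment.* Fix $u\in\mathbb R^q$. Let $\theta_{jn},w_{jn},a_n,r_n$ correspond to $\xi(u/\sqrt n)$. Let $f_n$ be the density of $F_{u/\sqrt n}$ and $f^*$ that of $F^*$. Unless indicated otherwise, expectations are under $f_n$, which belongs to every $\mathscr V(\theta_{jn})$.

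The convex function $D_n(a)=\sum w_{jn}L(\theta_{jn},a)-r_n$ satisfies $D_n(a)\ge c_0\min(|a-a_n|^2,1)$ for some $c_0>0$. Also $nD_n(a_n+t/\sqrt n)\to\|t\|^2$ locally uniformly, and

$$\limsup n\,\mathrm ED_n(T_n)\le c+u'Qu. \tag{A.1}$$

Taking $u=0$ shows that $\sqrt n(T_n-a^*)$ is tight under $F^*$. By Prohorov's theorem and Le Cam's third lemma, along a subsequence it converges in law under $F_{u/\sqrt n}$ for every $u$.

In a model that is differentiable in quadratic mean with nonsingular information $I$, such limits are the laws of one randomized statistic $T$ of an observation from $N(u,I^{-1})$ [van der Vaart (1998), Theorem 7.10]. Write $\dot a$ for the derivative of $a(\xi(u))$ at $0$. By (A.1) and Fatou's lemma,

$$\mathrm E_u\|(1-\Pi)(T-\dot au)\|^2+\mathrm E_u\|\Pi T-Ju\|^2\le c+u'Qu. \tag{A.2}$$

*Step 2: the first term of (A.2) is at least $F^*\|\psi^*\|^2$.* Let $\chi_n$ be the indicator of $|T_n-a_n|\le1$, and put $t_n=\sqrt n(T_n-a_n)\chi_n$. By (A.1), $t_n$ is bounded in $L^2$ and $\mathrm E(1-\chi_n)=O(1/n)$. For $h\in L^2(dx)$ put

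$$Z_n(h)=n^{-1/2}\sum_{i=1}^n\Big[\frac h{\sqrt{f_n}}(X_i)-\int h\sqrt{f_n}\Big].$$

Lindeberg's condition holds because $f_n\to f^*>0$ pointwise. So $Z_n(h)$ is asymptotically normal with converging variance, and $Z_n(h)^2$ is uniformly integrable.

The linear maps $h\mapsto\mathrm E\,t_nZ_n(h)$ are uniformly bounded. By weak compactness, along a further subsequence,

$$\mathrm E\,t_nZ_n(h)\to\int\psi h\sqrt{f^*}\quad\text{for all }h, \tag{A.3}$$

for some vector function $\psi\in L^2(F^*)$. Since $Z_n(\sqrt{f_n})=0$, we have $F^*\psi=0$.

Put $Y_{jn}=L(\theta_{jn},T_n)\chi_n$. Each $\mathrm EY_{jn}$ is at most $r^*+O(1/n)$, and their weighted mean is at least $r^*-O(1/n)$. Hence $\mathrm EY_{jn}\ge r^*-C/n$ for some $C$ and every $j$. Moreover,

$$Y_{jn}=r_n+n^{-1/2}(\gamma_j+o(1))'t_n+O\big(\min(|T_n-a_n|^2,1)\big). \tag{A.4}$$

Suppose that $f_n+\nu_n/n$ is a density in $\mathscr V(\theta_{jn}+v/n)$, and that $\nu_n/\sqrt{f_n}\to\nu/\sqrt{f^*}$ in $L^2(dx)$. Let $\Lambda_n$ be the likelihood ratio of the sample with respect to $f_n$. Expanding the product shows that

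$$\sqrt n(\Lambda_n-1)-Z_n(\nu/\sqrt{f^*})\to0\quad\text{in }L^2.$$

By the Cauchy–Schwarz inequality and uniform integrability, the remainder in (A.4) times $\Lambda_n-1$ has expectation $o(1/n)$. Therefore

$$\mathrm E[\Lambda_nL(\theta_{jn}+v/n,T_n)\chi_n]=\mathrm EY_{jn}+\frac1n\Big[v'\dot L_j+\int\gamma_j'\psi\,\nu+o(1)\Big].$$

The left side is at most $r^*+(c+o(1))/n$, so $v'\dot L_j+\int\gamma_j'\psi\,\nu\le c+C$. If every real multiple of $(v,\nu)$ is also available, it follows that

$$v'\dot L_j+\int\gamma_j'\psi\,\nu=0. \tag{A.5}$$

We apply (A.5) twice. First take $v=0$ and $\nu_n=(h-c_n)[f_n-(1-\varepsilon)p_{\theta_{jn}}]$, with $h$ bounded and $c_n$ chosen so that $\int\nu_n=0$. This changes only the contaminating distribution. Since $f^*-(1-\varepsilon)p_{\theta_j^*}$ is positive a.e. outside $A_j$, (A.5) shows that $\gamma_j'\psi$ is a.e. constant there. This holds for every $j$, and $\sum w_i\gamma_i'\psi=0$, so $\gamma_j'\psi$ is also constant on $A_j$. Thus

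$$\gamma_j'\psi=c_j[F^*(A_j)-1_{A_j}]$$

for some number $c_j$.

Next take $\nu_n=n(1-\varepsilon)(p_{\theta_{jn}+v/n}-p_{\theta_{jn}})$. This changes only the central distribution. Now (A.5) gives $\dot L_j=c_j\dot\pi_j$, so $c_j=\lambda/w_j$. Comparison with (3.1) yields $(1-\Pi)\psi=\psi^*$.

Finally, pass to a joint limit $(T-\dot au,Z)$ of $(t_n,Z_n(\psi^*\sqrt{f^*}))$. The vector $Z$ lies in $N^\perp$ and $\mathrm E\|Z\|^2=F^*\|\psi^*\|^2$. By (A.3) and uniform integrability, $\mathrm E(T-\dot au)'MZ=F^*\|\psi^*\|^2$. The Cauchy–Schwarz inequality completes the step.

*Step 3: the second term.* Average (A.2) over $u\sim N(0,\Gamma)$. The posterior mean of $Ju$ is a linear function of the normal observation, with values in $N$. Hence

$$c-F^*\|\psi^*\|^2\ge\min_{B:\mathbb R^q\to N}\Big\{\operatorname{tr}(MBI^{-1}B')+\operatorname{tr}\big(\Gamma[(B-J)'M(B-J)-Q]\big)\Big\}.$$

The expression in braces is convex in $B$ and linear in $\Gamma$. Maximize over the compact convex set $\{\Gamma\ge0,\ \operatorname{tr}\Gamma\le s\}$ and exchange maximum and minimum by the minimax theorem. The second trace becomes $s$ times the positive part of the largest eigenvalue of $(B-J)'M(B-J)-Q$.

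Comparison with $B=J$ shows that the minimizers stay bounded as $s\to\infty$, and that their limit points satisfy (3.3). Thus $c\ge V(\xi^*)$. $\square$

Three lemmas prepare the proof of part (b). Fix a least favorable set, let $B$ attain the minimum in (3.2), and define

$$U(\xi)=I^{-1}\Xi'\mathscr I(\xi-\xi^*).$$

The derivative of $U(\xi(u))$ at $0$ is the identity, so $(U,\Delta)$ are local coordinates for $\xi$. Denote the inverse map by $\xi(u,t)=(\theta_j(u,t))_j$. We may take $\xi(u)=\xi(u,0)$ without changing $I$, $J$ or $Q$.

In the first lemma, $s_j$ stands for the excess mass in cell $j$.

**LEMMA 2.** *Let $0<\delta<1$. There are smooth functions $\Psi(u,s)$, $\lambda_j(u,s)$ and $\rho(u)$, defined near the origin of $\mathbb R^q\times\mathbb R^m$, with $\Psi(0,0)=a^*$, $\lambda_j(0,0)=\lambda/w_j$ and $\rho(u)\le\rho(0)=r^*$, such that*

$$L\Big(\theta_j\big(u,-\textstyle\sum_is_i\big),\Psi(u,s)\Big)=\rho(u)-\lambda_j(u,s)\,s_j,\qquad j=1,\dots,m. \tag{A.6}$$

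*The projection $\Pi\Psi$ depends only on $u$, and its derivative at $0$ is $J+(1-\delta)(B-J)$.*

**PROOF.** We first choose the component in $N$. Let $\omega(u)=r^*-r(\xi(u))\ge0$ and $x(u)=\frac12Q^+\nabla\omega(u)$, where $Q^+$ is the Moore–Penrose inverse. Then $x=x(u)$ lies in the range of $Q$ and $\nabla\omega(u)'x=2x'Qx$. Taylor's formula gives, as $u\to0$,

$$0\le\omega(u-x)=\omega(u)-(1+o(1))\,x'Qx.$$

Put $\tau_0(u)=\Pi[a(\xi(u))-a^*]$ and $\tau(u)=\tau_0(u)+(1-\delta)(B-J)x(u)$. By (3.3),

$$\|\tau(u)-\tau_0(u)\|^2\le(1-\delta)^2(1+o(1))\,\omega(u). \tag{A.7}$$

The derivative of $x$ at $0$ is $Q^+Q$, and $B-J$ vanishes on the kernel of $Q$. So $\tau$ has the derivative stated in the lemma.

Next consider, for $(\xi,\tau,l)$ near $(\xi^*,0,0)$ with $\tau\in N$ and $l\in\mathbb R^m$, the equations

$$L(\theta_j,a^*+\tau+\alpha)+l_j=\bar\rho,\qquad j=1,\dots,m. \tag{A.8}$$

By Lemma 1(a) and the implicit function theorem, they have a locally unique smooth solution $\alpha(\xi,\tau,l)\in N^\perp$, $\bar\rho(\xi,\tau,l)\in\mathbb R$. At $(\xi^*,0,0)$ we have $\partial\alpha/\partial\tau=0$ and, by (2.1),

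$$d\bar\rho=\lambda\,d\Delta+\sum w_j\,dl_j. \tag{A.9}$$

Set $\rho(u)=\bar\rho(\xi(u),\tau(u),0)$. The action solving (A.8) at $(\xi(u),\tau_0(u),0)$ is $a(\xi(u))$. Replacing $\tau_0$ by $\tau$ moves it by $\tau-\tau_0+o(\|\tau-\tau_0\|)$. Averaging (A.8) with the weights $w_j(\xi(u))$ and using (A.7), we obtain, for small $u$,

$$\rho(u)=r(\xi(u))+(1+o(1))\|\tau(u)-\tau_0(u)\|^2\le r^*.$$

For $\beta\in\mathbb R^m$ define

$$O(u,s,\beta)=\bar\rho\Big(\xi\big(u,-\textstyle\sum s_i\big),\tau(u),(\beta_js_j)_j\Big)-\rho(u).$$

This function vanishes at $s=0$, so it equals $\sum s_jO_j$, where $O_j=\int_0^1(\partial O/\partial s_j)(u,ts,\beta)\,dt$. By (A.9), $O_j(0,0,\beta)=w_j\beta_j-\lambda$. The equations $O_1=\dots=O_m=0$ therefore have a smooth solution $\beta_j=\lambda_j(u,s)$. The corresponding action $\Psi=a^*+\tau+\alpha$ in (A.8) satisfies (A.6). $\square$

The second lemma modifies a deconvoluting kernel in the sense of Stefanski and Carroll (1990). What we need in addition is the domination in (A.10), including when the noise is only approximately normal.

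**LEMMA 3.** *Let $\Sigma$ be a $p\times p$ covariance matrix, and let $\delta,c>0$. There are an integrable function $W$ on $\mathbb R^p$ with $\int W=1$ and a constant $C_W$ with the following property. Let $Z$ be $\ell^{-1/2}$ times a sum of $\ell$ i.i.d. centered vectors bounded by $c$. If $\ell$ is large enough and their covariance is close enough to $\Sigma$, then $\overline W(y)=\mathrm EW(y-Z)$ is a probability density, and*

$$\mathrm E|W(y-Z)|\le C_W\overline W(y)\ \text{ for all }y,\qquad\int|y|^2\,\overline W(y)\,dy\le\delta. \tag{A.10}$$

**PROOF.** Take an even Schwartz probability density $h_0$ whose Fourier transform has compact support, rescaled to have second moment below $\delta/2$. Dividing its transform by that of $N(0,\Sigma)$ produces an even Schwartz function $W_0$ with $W_0*N(0,\Sigma)=h_0$.

Let $h$ be the density proportional to $(1+|y|^2)^{-p-2}$. The ratio $h(y-z)/h(y)$ and its reciprocal are at most $C(1+|z|^2)^{p+2}$. Put $W=(1-t)W_0+th$, with $t>0$ so small that $W*N(0,\Sigma)$ has second moment below $\delta$. Then

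$$|W|+|\nabla W|\le Ch,\qquad W*N(0,\Sigma)\ge c_1h\quad\text{for some }c_1>0.$$

Consider any sequence of vectors $Z$ with $\ell\to\infty$ and covariance tending to $\Sigma$. It converges in law to $N(0,\Sigma)$, and its moments of each order are bounded. The functions $z\mapsto W(y-z)/h(y)$ and their gradients are bounded by one polynomial in $|z|$, uniformly in $y$. Hence

$$\sup_y|\overline W(y)-W*N(0,\Sigma)(y)|/h(y)\to0.$$

So eventually $\overline W\ge c_1h/2$, while $\mathrm E|W(y-Z)|\le Ch(y)$. Finally, $\int|y|^2\overline W=\int|y|^2W+\mathrm E|Z|^2$ converges to the second moment of $W*N(0,\Sigma)$. $\square$

Let $\mathscr M$ be the set of finitely additive probabilities, with the weakest topology that makes $F\mapsto Fh$ continuous for every bounded measurable $h$. It is compact by the Banach–Alaoglu theorem. For $F\in\mathscr M$ define the compact set

$$\Theta(F)=\{\theta\in K:\ F\ge(1-\varepsilon)P_\theta\}.$$

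For a distribution $F$, this is the set of $\theta\in K$ with $F\in\mathscr V(\theta)$. A strict inequality $F(A)<(1-\varepsilon)P_\theta(A)$ persists under small changes of $F$ and $\theta$. Since $K$ is compact, it follows that

$$\text{every open set containing }\Theta(F_1)\text{ contains }\Theta(F)\text{ for all }F\text{ near }F_1. \tag{A.11}$$

**LEMMA 4.** *For every $\delta>0$ there are a neighborhood $\mathscr U$ of $F^*$ in $\mathscr M$ and uniformly bounded estimates $T_n$ such that, for all large $n$,*

$$\mathrm E_FL(\theta,T_n)\le r^*+\frac{V(\xi^*)+\delta}n\quad\text{for all distributions }F\in\mathscr U\text{ and all }\theta\in\Theta(F).$$

**PROOF.** *Step 1: a functional and its influence function.* Take a set $E$ as in P1 and a large constant $c$. Put

$$D_j=(A_j\setminus E)\cap\{|S_{\theta_j^*}|\le c\},\qquad g_j=S_{\theta_j^*}1_{D_j},\qquad g=(g_j)_j.$$

The bounded function $g$ can be made arbitrarily close to $\mathscr S$ in $L^2(F^*)$. The smooth map $\xi\mapsto((1-\varepsilon)P_{\theta_j}g_j)_j$ sends $\xi^*$ to $z^*=F^*g$ and has the nonsingular derivative $F^*(gg')$ there. Denote its local inverse by $\xi_z=(\theta_{j,z})_j$. The component $\theta_{j,z}$ depends only on the $j$th block of $z$.

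For bounded functions $\varphi=(\varphi_1,\dots,\varphi_m)$ with sum one, define

$$\Psi_\varphi(z,y)=\Psi\Big(U(\xi_z),\ \big(y_j-(1-\varepsilon)P_{\theta_{j,z}}\varphi_j\big)_j\Big).$$

Let $\varphi^*=(1_{A_j})_j$ and $y^*=F^*\varphi^*$. Let $\zeta(x)$ be the derivative of $\Psi_{\varphi^*}$ at $(z^*,y^*)$ in the direction $(g(x)-z^*,\varphi^*(x)-y^*)$.

In this direction $ds_j=dy_j-\dot\pi_j'd\theta_{j,z}$ and $\sum dy_j=0$. So $\xi(u,-\sum s_i)$ and $\xi_z$ agree to first order. Differentiating (A.6), and using $\nabla\rho(0)=0$ and (2.1), we find $\gamma_j'\zeta=-(\lambda/w_j)\,dy_j$. This says that $(1-\Pi)\zeta=\psi^*$.

As $g\to\mathscr S$, the differential of $U(\xi_z)$ tends in $L^2(F^*)$ to $I^{-1}\Xi'\mathscr S$, which has covariance $I^{-1}$. By Lemma 2 we can therefore choose $\Psi$, $g$ and a number $0<t<1$ such that

$$\kappa:=F^*\|\zeta\|^2\quad\text{satisfies}\quad\frac\kappa{1-t}<V(\xi^*)+\frac\delta2. \tag{A.12}$$

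Let $\kappa_j$ be half the trace of the product of $\operatorname{Cov}_{F^*}(g,\varphi^*)$ and the Hessian of $L(\theta_j^*,\Psi_{\varphi^*}(\cdot))$ at $(z^*,y^*)$. Because $\sum w_j\gamma_j=0$, the second derivatives of $\Psi_{\varphi^*}$ cancel in the weighted sum, and $\sum w_j\kappa_j=\kappa$. Hence there is a vector $a_1$ with

$$\gamma_j'a_1=(\kappa-\kappa_j)/(1-t),\qquad j=1,\dots,m.$$

*Step 2: the estimate.* Take $W$ from Lemma 3 for $\Sigma=\operatorname{Cov}_{F^*}(g)$, with a second moment bound $\delta_1$ to be chosen below. After that, take $\eta>0$ small. Write $\xi[z]=\xi_z$ if $|z-z^*|\le2\eta$, and $\xi[z]=\xi^*$ otherwise. Let $\tilde z$ be the mean of $g$ over the first $\ell=\lfloor tn\rfloor$ observations, and set

$$\varphi_j(x)=\int1\{x\in A_j(\xi[\tilde z+y/\sqrt\ell])\}\,W(y)\,dy.$$

Let $(\hat z,\hat y)$ be the mean of $(g,\varphi)$ over the remaining observations. Define

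$$T_n=\Psi_\varphi(\hat z,\hat y)+a_1/n$$

if $(\hat z,\hat y)$ lies in a small ball about $(z^*,y^*)$ whose radius does not depend on $\eta$. Put $T_n=a^*$ otherwise.

By P1, $\varphi=\varphi^*$ outside a nonrandom set $E_\eta$ with $F^*(E_\eta)\to0$ as $\eta\to0$. For small $\eta$, we also have $D_j\subset A_j(\xi[z])$ for every $z$. Let $\mathscr U_\eta$ consist of those $F$ whose integrals of $g$, $gg'$, $\varphi^*$ and $1_{E_\eta}$ differ from those of $F^*$ by less than $\eta$.

In Steps 3 and 4 we suppose that $F=(1-\varepsilon)P_\theta+\varepsilon H\in\mathscr U_\eta$ and $|\theta-\theta_j^*|<\eta$ for some $j$. The symbol $o_\eta$ denotes a possibly random quantity, bounded in absolute value by a constant that tends to zero with $\eta$ when $W$ is fixed. The bound is uniform in $n$, $\theta$, $F$ and the first $\ell$ observations.

*Step 3: the second part of the sample.* Condition on the first $\ell$ observations. Then $(\hat z,\hat y)$ is a mean of bounded i.i.d. vectors, with expectation $(z^*,y^*)+o_\eta$ and individual covariance $\operatorname{Cov}_{F^*}(g,\varphi^*)+o_\eta$.

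The functions $\vartheta\mapsto(1-\varepsilon)P_\vartheta\varphi_i$ are $W$-averages of $\pi_i(\vartheta,\xi[z])$. Near $\theta_i^*$ they differ from $\pi_i(\vartheta,\xi^*)$ by $o_\eta$, together with their first three derivatives. Taylor's formula and Hoeffding's inequality give

$$\mathrm E[L(\theta,T_n)\mid\tilde z]=L(\theta,\bar a)+\frac{\kappa/(1-t)+o_\eta}{n}+O(n^{-3/2}), \tag{A.13}$$

where $\bar a=\Psi_\varphi(Fg,F\varphi)$.

*Step 4: the first part of the sample.* Write $\bar\xi=\xi_{Fg}=(\bar\theta_i)_i$, $u=U(\bar\xi)$ and $s_i=F\varphi_i-(1-\varepsilon)P_{\bar\theta_i}\varphi_i$, so that $\bar a=\Psi(u,s)$. Since $Fg_j=(1-\varepsilon)P_\theta g_j+\varepsilon Hg_j$, we have

$$|\theta-\bar\theta_j|\le CH(D_j),\qquad s_j=\varepsilon H\varphi_j+(\dot\pi_j+o_\eta)'(\theta-\bar\theta_j). \tag{A.14}$$

The points $\bar\xi$ and $\xi(u,-\sum s_i)$ have the same coordinate $U$. Their coordinates $\Delta$ differ by

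$$e=\Delta(\bar\xi)+\sum_is_i=\int\beta(\tilde z+y/\sqrt\ell)\,W(y)\,dy,$$

where $\beta(z)=\sum_i[\pi_i(\bar\theta_i,\bar\xi)-\pi_i(\bar\theta_i,\xi[z])]$.

By P2, $|\beta(z)|\le C_0|z-Fg|^2$, with $C_0$ independent of $W$ and $\eta$. This includes the case $|z-z^*|>2\eta$, because then $|z^*-Fg|\le|z-Fg|$. Applying (A.10) to $Z=\sqrt\ell(\tilde z-Fg)$ gives

$$|\mathrm Ee|\le C_0\delta_1/\ell,\qquad\mathrm E|e|\le C_WC_0\delta_1/\ell. \tag{A.15}$$

The function $z\mapsto H(A_j(\xi[z]))$ is everywhere at least $H(D_j)\geq 0$. So (A.10) also gives

$$\mathrm E(H\varphi_j)\ge H(D_j),\qquad\mathrm E|H\varphi_j|\le C_W\,\mathrm E(H\varphi_j). \tag{A.16}$$

No regularity of $H$ is used here.

Now start from (A.6) and move the parameter from $\theta_j(u,-\sum s_i)$ to $\bar\theta_j$, and then to $\theta$. With a constant $c_j$ independent of $W$ and $\eta$,

$$L(\theta,\bar a)\le r^*-(\lambda/w_j+o_\eta)s_j+(c_j+o_\eta)e+(\dot L_j+o_\eta)'(\theta-\bar\theta_j).$$

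Substitute (A.14). The leading terms in $\theta-\bar\theta_j$ cancel by (2.1), and we are left with

$$L(\theta,\bar a)\le r^*-\frac{\lambda\varepsilon}{w_j}H\varphi_j+c_je+o_\eta\big(|H\varphi_j|+H(D_j)+|e|\big).$$

By (A.16), the terms involving $H$ have nonpositive total expectation once $\eta$ is small. By (A.15),

$$\mathrm EL(\theta,\bar a)\le r^*+(|c_j|C_0\delta_1+o_\eta)/\ell.$$

Choose $\delta_1$ so that $\max_j|c_j|C_0\delta_1/t<\delta/4$, and then fix $\eta$ small enough. Together with (A.12) and (A.13), this proves the required bound for $\theta$ within $\eta$ of a point of $\xi^*$.

*Step 5: the other parameter values.* The points of $\Theta(F^*)$ at distance at least $\eta$ from every $\theta_j^*$ form a compact set, on which $L(\theta,a^*)<r^*$ by A4(c). By (A.11), there is therefore a ball about $a^*$ on which $L(\theta,\cdot)<r^*$, whenever $F$ is near $F^*$ and $\theta\in\Theta(F)$ is that far from the $\theta_j^*$.

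Keep the estimate fixed and require also that $F\in\mathscr U_{\eta'}$, with $\eta'$ much smaller than $\eta$. Except with exponentially small probability, $|\tilde z-z^*|\le3\eta'/2$. In that case, outside $E_{\eta'}$,

$$|\varphi_i-\varphi_i^*|\le\int_{|y|>\eta'\sqrt\ell/2}|W|\to0.$$

For small $\eta'$ and large $n$, both arguments of $\Psi$ in the definition of $T_n$ are thus close to zero, again except with exponentially small probability. So $T_n$ lies in the ball, and the risk is at most $r^*+o(1/n)$. $\square$

**PROOF OF THEOREM 1(b).** Suppose $V<\infty$ and fix $\delta>0$. We attach a neighborhood and an estimate to each $F_1\in\mathscr M$.

Suppose first that some action $a$ has $L(\theta,a)<r^*$ on $\Theta(F_1)$; this includes the case in which $\Theta(F_1)$ is empty. By (A.11), the constant estimate $a$ has risk below $r^*$ on a neighborhood of $F_1$.

Otherwise $\min_a\max_{\theta\in\Theta(F_1)}L(\theta,a)\ge r^*$. The argument of Lemma 1(a) gives a finite subset $\xi$ of $\Theta(F_1)$ with $r(\xi)\ge r^*$. Adding the inequalities $F_1(A_j(\xi))\ge(1-\varepsilon)P_{\theta_j}(A_j(\xi))$ over the cells of Section 2 shows that $\xi$ is compatible. So it contains a least favorable set. Then $F_1\ge F^*$, and since both have mass one, $F_1=F^*$. In this case we use Lemma 4.

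We may take each neighborhood in the form $\{F:\max_{h\in\mathscr H}|Fh-F_1h|<2c\}$, with $\mathscr H$ a finite set of bounded functions. Finitely many of the corresponding neighborhoods of radius $c$ cover $\mathscr M$. Select the first of them that contains the empirical distribution of the first $\lceil\sqrt n\rceil$ observations, and apply its estimate to the remaining observations.

By Hoeffding's inequality, $F$ belongs to the selected neighborhood of radius $2c$ except with probability $o(1/n)$, uniformly in $F$. All the estimates are bounded and $K$ is compact. The maximum risk is therefore at most $r^*+(V+\delta+o(1))/n$. $\square$

**PROOF OF THEOREM 2.** Assumption A2 is clear. The differentiability in A1 follows by dominated convergence. Log likelihood ratios and nontrivial linear combinations of the scores are nonzero polynomials, which gives the rest of A1.

*The least favorable sets.* We adapt Linhart's (1977) comparison of Voronoi cells with hemispheres. Let $\xi$ be compatible, with $r(\xi)=t^2>0$. By invariance assume $a(\xi)=0$. Call a point of $\xi$ active if its loss at $0$ is $t^2$. Active points have the form $(t\sigma_je_j,\sigma_j)$, with unit vectors $e_j$ whose convex hull contains $0$.

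Keep one active point for each direction. Put $h(x)=\max_je_j'x\ge0$ and $C_j=\{x:e_j'x=h(x)\}$. Partition the sample space, up to null sets, into the sets $C_j$ for location and $\{\operatorname{sign}(y)x\in C_j\}$ for regression. The probability of the $j$th set under the $j$th point does not depend on $\sigma_j$. Summing these probabilities gives

$$\frac1{1-\varepsilon}\ge\int\max_jp_{\theta_j}\ge\mathrm E\chi(h(X)), \tag{A.17}$$

where $X$ is standard normal in $\mathbb R^k$. Here $\chi(s)=e^{ts-t^2/2}$ for location and $\chi(s)=2\Phi(ts)$ for regression.

The convex cone $C_j$ lies in $\{e_j'x\ge0\}$ and has $e_j$ in its interior. So it meets every line parallel to $e_j$ in a half-line $\{e_j'x\ge s_0\}$ with $s_0\ge0$. Given $X\in C_j$, the variable $h(X)$ is consequently stochastically at least as large as $|X_1|$, and strictly so unless $C_j$ is a half-space. Since $\chi$ is strictly increasing,

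$$\mathrm E\chi(h(X))\ge\mathrm E\chi(|X_1|)=2G(t),$$

with equality only if the directions are $\pm e$ for some $e$. Hence $t\le b$.

If $t=b$, equality holds throughout (A.17), so the two sets of the partition are those on which each density is the larger. The densities then agree at the origin, a common boundary point, which forces $\sigma_1=\sigma_2$. This applies to any choice of one active point in each direction, so there are exactly two active points.

Conversely, pairs with a common $\sigma$ and $|\mu_1-\mu_2|=2b\sigma$ are compatible. Thus $r^*=b^2$, and these pairs are the least favorable sets. Applying the conclusion to such a pair together with a third compatible point gives A4(c).

*The cells.* For a unit vector $e$ and $c\in\mathbb R^k$, let $A(e,c)=\{e'(x-c)>0\}$ for location and $A(e,c)=\{(e'x)(y-c'x)>0\}$ for regression. The probabilities of these sets are, respectively,

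$$\Phi\Big(\frac{e'(\mu-c)}\sigma\Big)\qquad\text{and}\qquad\frac12+\frac1\pi\arcsin\frac{e'(\mu-c)}{\sqrt{\sigma^2+|\mu-c|^2}}.$$

For $\xi$ near a least favorable pair, use $A(e,c)$ and its complement as cells. Take for $e$ the direction of $\mu_1-\mu_2$, and for $c$ the point of the segment $[\mu_1,\mu_2]$ that maximizes

$$G(|\mu_1-c|/\sigma_1)+G(|\mu_2-c|/\sigma_2). \tag{A.18}$$

Since $G''<0$ on $(0,\infty)$, the point $c$ depends smoothly on $\xi$. When $\sigma_1=\sigma_2$ it is the midpoint, and the cells are those of Section 2. So A4(a) holds for known scale.

For unknown scale we check the conditions of Remark 2. Property P1 and smoothness are clear. The sum of the two cell probabilities is stationary along the segment by the choice of $c$. It is stationary under transversal changes of $c$ and $e$ by reflection symmetry. This proves P2. The maximum of (A.18) is at least $2G(|\mu_1-\mu_2|/(\sigma_1+\sigma_2))=2G(\sqrt{r(\xi)})$, which proves P3.

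*The constants.* By invariance take $\sigma=1$ and $\mu_{1,2}=\pm be$. Then $w_j=\frac12$, $M$ is the identity, $\gamma_1=-2be$ and $N=e^\perp$. The $\mu$-components of $\dot L_1$ and $\dot\pi_1$ are $2be$ and $(1-\varepsilon)G'(b)e$. So A4(b) holds, $\lambda=b/[(1-\varepsilon)G'(b)]$, and $F^*\|\psi^*\|^2=v_1$.

The components of $\mu_1$ and $\mu_2$ in $N$ vary freely in the tangent space of $\{\Delta=0\}$, and $J$ takes their average. By reflection symmetry, their scores are orthogonal to each other and to all the other scores, including those for the scales.

For location, each of these coordinates has information $F^*(A_1)=\frac12$. For regression, the information is $(1-\varepsilon)P_{\theta_1^*}(Z^21_{A_1})$. Differentiating $P_{(be,\sigma)}(A_1)=G(b/\sigma)$ at $\sigma=1$ shows that this equals $\frac12-(1-\varepsilon)bG'(b)$. In both models the information is $1/(2v_2)$, and so

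$$\operatorname{tr}(MJI^{-1}J')=(k-1)v_2.$$

For known scale, every pair with $\Delta=0$ is least favorable. Thus $Q=0$, condition (3.3) forces $B=J$, and Theorem 1 gives the expansion. The risk for unknown scale is at least as large. Theorem 1(b), with Remark 2 and the choice $B=J$, gives the matching upper bound. $\square$
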